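# Sharp Lower Bounds on the Relative Error of One-Parameter Exponential Tilting

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the tail probabilities $p$ of a random variable with a density, we determine which non-decreasing statistics generate a one-parameter exponential family of importance sampling densities with bounded relative error. When the original density is tilted, McLeish's relative error 0.738 is minimax among the statistics comparable to the survivor function. When the statistic is unbounded above, the relative second moment is at least $(1-o(1))\sqrt{(\pi/2)\ln(1/p)}$ along a sequence $p\to0$, with $\pi/4$ in place of $\pi/2$ if another base density may be tilted. Both constants are attained, and an exact integral test decides which non-decreasing bounds of this order are possible.

**Keywords:** rare event simulation, relative error, Esscher transform, Matuszewska index, Shtarkov integral, integral test.

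## 1 Introduction

Let $X$ have density $f$, distribution function $F$ and survivor function $\bar F=1-F$, and let $p=P(X>t)$ be small. Importance sampling (IS) estimates $p$ by averaging copies of $1\{X>t\}f(X)/f_\theta(X)$, with $X$ drawn from

$$f_\theta(x)=\frac{e^{\theta T(x)}g(x)}{m(\theta)},\qquad m(\theta)=\int e^{\theta T}g. \tag{1}$$

The statistic $T$ is non-decreasing, the *carrier* $g$ is a probability density, and $\theta$ is any real number with $m(\theta)<\infty$. Only $\theta$ may depend on $t$. The usual choice is $g=f$, and $T(x)=x$ then gives the standard exponential twist, or Esscher transform.

McLeish (2010) asked which statistics give bounded relative error. For $g=f$ he proved that $a-T\asymp\bar F$, for some constant $a$, is sufficient. He also showed that $T=F$ achieves an asymptotic relative error of 0.738, and that the standard twist has unbounded relative error for the exponential and normal laws. He posed the minimax choice of $T$ as his problem (9) and left it unsolved. (Numbers refer to the July 2008 version of his paper.)

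The slow deterioration of the standard twist is known in other particular models. For light-tailed sums of $n$ terms the relative error grows like $n^{1/4}$ (see Blanchet, Leder and Glynn (2009)). Li, Reimann, Schorlepp and Stadler (2026) obtain the rate $\varepsilon^{-1/4}$, with its constant, for Gaussian noise of variance $\varepsilon$. Chatterjee and Diaconis (2018) relate the sample size for a given proposal to a Kullback–Leibler divergence. These results evaluate a specified sampler.

Our lower bounds hold for every $f$ and range over whole classes of statistics. They rest on the requirement that one family serve all large thresholds. We give a necessary and sufficient condition for bounded relative error, solve the minimax problem for tail events at each value of a tail index of $T$, and find the exact cost of an unbounded statistic.

## 2 Efficient Statistics, Minimax Constants and an Integral Test

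We assume that $g$ vanishes wherever $f$ does. This loses nothing, since conditioning a proposal on $\{f>0\}$ cannot increase the variance.

**Definition 1.** For $p=\bar F(t)$, put

$$R(p,\theta)=\frac1{p^2}\int_t^\infty\frac{f^2}{f_\theta},\qquad R(p)=\inf_\theta R(p,\theta).$$

The optimal relative error from $n$ samples is $\sqrt{(R(p)-1)/n}$, and $\ln R(p)$ is the least Rényi divergence of order 2 from the conditional law to the family. The relative error is *bounded* if $\limsup_{p\to0}R(p)<\infty$.

The variable $-\ln\bar F(X)$ is standard exponential. Let $\sigma(s)$ be the value of $T$ at the quantile of tail probability $e^{-s}$. On this scale (1) becomes a family $h_\theta=e^{\theta\sigma}h_0/m(\theta)$ on $(0,\infty)$, and

$$R(e^{-s},\theta)=\int_s^\infty\frac{e^{-2(r-s)}}{h_\theta(r)}\,dr. \tag{2}$$

The carrier $g=f$ corresponds to $h_0(r)=e^{-r}$. We write $T^*=\lim_{s\to\infty}\sigma(s)$, and call $T$ *unbounded* if $T^*=\infty$.

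**Definition 2.** If $T^*<\infty$, let $\tau(u)=T^*-\sigma(-\ln u)$. The *index* $\beta(T)$ is the supremum of those $\zeta>0$ for which there are $C$ and $u_0>0$ with

$$0<\tau(u)\le C(u/v)^\zeta\,\tau(v)\qquad\text{for }0<u\le v\le u_0. \tag{3}$$

We set $\beta(T)=0$ if there is no such $\zeta$, or if $T$ is unbounded.

This is a lower Matuszewska index, and $\beta(T)>0$ is the condition called positive increase (Bingham, Goldie and Teugels (1987), Chapter 2). If $a-T\asymp\bar F^{\,\zeta}$, then $\beta(T)=\zeta$. All proofs are in the Appendix.

**Proposition 1.** *For non-decreasing $T$ the following are equivalent.*

*(a) The family (1) has bounded relative error for some carrier.*

*(b) It has bounded relative error for the carrier $f$.*

*(c) $\beta(T)>0$.*

So no change of carrier rescues a statistic that fails with $g=f$. The index also limits the size of the error. Define

$$M(\zeta)=\min_{k>0}\int_0^1e^{kx^\zeta}dx\int_0^\infty e^{-kx^\zeta}dx,\qquad 0<\zeta<\infty.$$

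**Proposition 2.** *Let $g=f$. If $T$ is non-decreasing and $\beta(T)\le\zeta$, then*

$$\limsup_{p\to0}R(p)\ge M(\zeta).$$

*The statistic $T=-\bar F^{\,\zeta}$ has $R(p)\le M(\zeta)$ for every $p\in(0,1)$.*

No smoothness or regular variation is assumed, so oscillating statistics cannot beat the pure power. The proof reduces the claim to a convolution inequality, in the spirit of Drasin and Shea (1976).

**Corollary 1.** *Let $g=f$. Over non-decreasing statistics of index at most $\zeta$, McLeish's minimax problem for all tail events has the solution*

$$\min_T\ \sup_{0<p<1}\ \inf_\theta\ \ln R(p,\theta)=\ln M(\zeta),$$

*attained at $T=-\bar F^{\,\zeta}$. In particular, no non-decreasing statistic with $a-T\asymp\bar F$ has upper limiting relative error (for $n=1$) below*

$$\sqrt{M(1)-1}=\Big(\min_{k>0}\frac{e^k-1}{k^2}-1\Big)^{1/2}\approx0.738.$$

Taking $k=1$ shows that $M(\zeta)\to1$ as $\zeta\to\infty$. Without a restriction on the index, the infimum in the minimax problem is therefore zero.

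Unbounded statistics include $T(x)=x$ whenever $X$ is unbounded above. By Proposition 1 they never give bounded relative error. The next result says how close they can come.

**Proposition 3 (Integral test).** *Let $\psi$ be positive and non-decreasing on $[1,\infty)$, with $\psi(s)\asymp\sqrt s$. Put $\gamma=1$ if the carrier must be $f$, and $\gamma=2$ if any carrier is allowed. There is a family (1), with $T$ non-decreasing and unbounded, such that $R(e^{-s})\le\psi(s)$ for all large $s$, if and only if*

$$\int_1^\infty\exp\Big\{-\frac{\pi}{2\gamma}\int_1^s\frac{dr}{\psi(r)^2}\Big\}\,ds=\infty. \tag{4}$$

Choosing $\psi(s)=c\sqrt s$ gives the constants.

**Corollary 2.** *If $T$ is non-decreasing and unbounded, then*

$$\limsup_{p\to0}\frac{R(p)}{\sqrt{\ln(1/p)}}\ \ge\ \begin{cases}\sqrt{\pi/2}&\text{for }g=f,\\ \sqrt{\pi/4}&\text{for every }g.\end{cases}$$

*For every $f$, each constant is attained by some such family.*

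The test also resolves lower order terms. A bound with $\psi(s)^2=\frac{\pi s}{2\gamma}(1+c/\ln s)^{-1}$ for large $s$ is possible exactly when $c\le1$.

When the original law is tilted with $\theta\ge0$, neither monotonicity nor the dimension matters.

**Corollary 3.** *On any probability space, let $Y$ be a real random variable that is not essentially bounded above. Let $A_p$ be events with $P(A_p)=p$ for all small $p$. For the proposals $e^{\theta Y}dP/Ee^{\theta Y}$, $\theta\ge0$, the optimal relative second moment for estimating $P(A_p)$ satisfies the first bound of Corollary 2.*

This covers the standard twist of a sum of a fixed number of possibly dependent terms, provided the sum is continuously distributed and unbounded above.

The lower bound in Proposition 3 comes from two lemmas. For a probability measure $\nu$ on $\mathbb R$ with support unbounded above, define

$$I(y)=\sup_{\theta\ge0}\Big\{\theta y-\ln\int e^{\theta z}\nu(dz)\Big\},\qquad \vartheta(y)=I'(y+),\qquad Q(dy)=e^{I(y)}\nu(dy).$$

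Chernoff's inequality gives $0\le I(y)\le-\ln\nu[y,\infty)$. Hence $I$ is finite, convex and non-decreasing, with $I(-\infty)=0$. The measure $Q$ is the maximized likelihood measure of Shtarkov (1987).

**Lemma 1.** *If $W$ is a bounded interval of length $\ell$ and $\omega=\sup_W\vartheta-\inf_W\vartheta$, then*

$$Q(W)\le2+\sqrt{\ell\omega/(2\pi)}.$$

For standard normal $\nu$ and $W\subset[0,\infty)$ we have $Q(W)=\sqrt{\ell\omega/(2\pi)}$, so the constant is sharp. The factor $(2\pi)^{-1/2}$ is familiar from large-sample asymptotics (Rissanen (1996); see also Grünwald and Harremoës (2009)). Lemma 1 needs no normal approximation. Its symmetrization and energy argument was suggested by the maximum diversity theorem of Leinster and Meckes (2016).

**Lemma 2.** *Let $\psi$ be as in Proposition 3. Suppose that $T$ is unbounded and $R(e^{-s})\le\psi(s)$ for large $s$. Assume either that $\gamma=1$ and $h_0(r)=e^{-r}$, or that $\gamma=2$ and $e^{-2r}/h_0(r)$ is integrable at infinity. If $\nu$ is the law of $\sigma$ under $h_0$, then*

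$$Q\{y:I(y)\le\gamma s\}\ge\int_1^s\frac{dr}{2\psi(r)}-O(1).$$

A small error thus makes $Q$ large. Lemma 1 then forces $\vartheta$ to grow quickly, and too fast a growth would make $I$ infinite at a finite point.

## 3 Examples

Throughout this section $s=\ln(1/p)$.

**Example 1. (An extremal standard twist)** McLeish's calculations for $T(x)=x$ and $g=f$ give $R\sim es/2$ for the exponential law and $R\sim\sqrt{\pi s}$ for the normal law. Now let $\bar F(x)=\exp(-e^x)$. Then $\sigma(r)=\ln r$ and $h_\theta$ is a gamma density, so

$$R(p,s)=\Gamma(s+1)e^ss^{-s}\int_0^\infty(1+u/s)^{-s}e^{-u}du\sim\sqrt{\pi s/2}.$$

The first constant of Corollary 2 is therefore attained by a standard twist. The normal law exceeds it by the factor $\sqrt2$.

**Example 2. (The upper limit is needed)** Let $g=f$ and $\sigma(r)=\lfloor r^{1/3}\rfloor$. For an integer $n$, take $s=n^3$ and $\theta=3n^2+1$. Then

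$$R(p,\theta)\le\sum_{j\ge0}\exp\{\theta(j-n)-(j^3-n^3)\}.$$

The exponent is concave in $j$, equals $0$ at $j=n$, and equals $-3n$ at $j=n\pm1$. Hence $\liminf R(p)=1$, although $T$ is unbounded.

**Example 3. (Changing the carrier)** Let $T=-\bar F$, $g=\frac32 f\bar F^{1/2}$ and $\theta=k/p$ with $k=2.5$. Then

$$R(p,\theta)\le\Gamma(3/2)\,k^{-3/2}\int_0^1x^{-1/2}e^{kx}dx\approx1.40,$$

a relative error of about 0.63. The hypothesis $g=f$ in Proposition 2 is therefore necessary.

## 4 Conclusion

Among non-decreasing statistics, bounded relative error is possible exactly for those that are bounded above and have positive index. When $f$ itself is tilted, 0.738 can be improved at all small $p$ only by raising the index above one. For a variable unbounded above, the standard twist has relative error at least of order $(\ln(1/p))^{1/4}$ along some sequence of thresholds, whatever the distribution.

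These conclusions concern one-parameter families. We have not determined the analogue of $M(\zeta)$ for a freely chosen carrier.

## 5 Appendix

Positive constants $C$ may change from line to line. When $g=f$, the non-decreasing function $w(u)=-\sigma(-\ln u)$ gives

$$R(p,\theta)=\int_0^1e^{\theta w(px)}dx\int_0^{1/p}e^{-\theta w(px)}dx. \tag{5}$$

If $T^*<\infty$, we may replace $w$ by $\tau$ in (5).

**Proof of Proposition 1.** Assume (c) and take $\theta=1/\tau(p)$. For $p\le u_0$, (3) and (5) give

$$R(p)\le e\Big[1+\int_1^\infty e^{-x^\zeta/C}dx+p^{-1}e^{-(u_0/p)^\zeta/C}\Big]=O(1).$$

So (c) implies (b), and (b) trivially implies (a).

Assume (a). Choose $\theta_n$ with $R(e^{-n},\theta_n)\le R_0$ for all integers $n\ge n_0\ge1$. For $n,j\ge n_0$ put

$$y_j=\int_j^{j+1}\sigma,\qquad D(n,j)=-\int_j^{j+1}\ln h_{\theta_n}.$$

These are finite, because $\sigma$ is locally bounded and both $h_{\theta_{n_0}}$ and its reciprocal are integrable on $[j,j+1]$. With $c=2+\ln R_0$, Jensen's inequality and (2) give

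$$\sum_je^{-D(n,j)}\le1,\qquad D(n,j)\le c+2(j-n)\quad(j\ge n). \tag{6}$$

In particular $D\ge0$. The exponential form of the family gives

$$D(n,j)-D(n,i)=D(i,j)-D(i,i)+(\theta_i-\theta_n)(y_j-y_i). \tag{7}$$

Fix an integer $L\ge e^{2c+1}$. By (6) we can choose $n_0<n_1<\cdots$ with $n_{i+1}-n_i\le L$ and $D(n_i,n_{i+1})\ge2c+1$. Write $d_i=y_{n_{i+1}}-y_{n_i}\ge0$. Taking $j=n$ in (7) shows that

$$(\theta_i-\theta_n)(y_i-y_n)\ge D(n,i)-2c.$$

Hence $d_i>0$ and $\theta_{n_{i+1}}-\theta_{n_i}\ge1/d_i$.

For $a\le j$, (7) now yields

$$D(n_a,n_{j+1})-D(n_a,n_j)\ge(\theta_{n_j}-\theta_{n_a})d_j\ge\sum_{a\le i<j}\frac{d_j}{d_i}.$$

Sum over $a\le j\le b$ and use (6). With $N=b-a+1$ and $C_0=c+2L$,

$$\sum_{a\le i<j\le b}\frac{d_j}{d_i}\le C_0N. \tag{8}$$

Sort $d_a,\dots,d_b$ into the classes $[e^l,e^{l+1})$, $l\in\mathbb Z$, and suppose that $N'$ classes are occupied. At least $(N^2/N'-N)/2$ pairs share a class, and each contributes at least $1/e$ to (8). Thus $N'\ge\kappa N$, where $\kappa=1/(2eC_0+1)$. It follows that

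$$\min_{a\le i\le b} d_i\le e^{2-\kappa N}\max_{a\le i\le b} d_i.$$

Single terms of (8) give $\max d_i\le C_0Nd_a$ and $d_b\le C_0N\min d_i$. Therefore

$$d_b\le C_0^2N^2e^{2-\kappa N}d_a\le Ce^{-\kappa(b-a)/2}d_a.$$

Summing over the tail shows that $T^*<\infty$ and

$$0<T^*-y_{n_b}\le Ce^{-\kappa(b-a)/2}(T^*-y_{n_a}).$$

Since $\sigma(j)\le y_j\le\sigma(j+1)$ and the gaps $n_{i+1}-n_i$ are at most $L$, this gives (3) with $\zeta=\kappa/(2L)$. ∎

**Proof of Proposition 2.** The product defining $M(\zeta)$ tends to infinity as $k\to0$ and as $k\to\infty$. Let $k$ be a minimizer. For $T=-\bar F^{\,\zeta}$, the choice $\theta=kp^{-\zeta}$ in (5) gives $R(p)\le M(\zeta)$.

Now suppose that $\limsup R(p)<M(\zeta)$. We show that $\beta(T)>\zeta$.

Let $U$ have density proportional to $e^{kx^\zeta}$ on $(0,1)$, and let $V$ have density proportional to $e^{-kx^\zeta}$ on $(0,\infty)$. The first order condition for $k$ is $EU^\zeta=EV^\zeta$. The differential entropies therefore satisfy $H(U)+H(V)=\ln M(\zeta)$.

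Let $V_L$ be $V$ conditioned on $V<L$. Choose $L>1$ so large that

$$H(U)+H(V_L)>\ln\limsup R(p).$$

Since $EV_L^\zeta<EU^\zeta$, there is an $\eta>\zeta$ with $EV_L^\eta<EU^\eta$.

For all $p\le p_0$, with $p_0<1/L$ small enough, some $\theta$ satisfies $\ln R(p,\theta)<H(U)+H(V_L)$. We may assume $\theta>0$. Indeed, if $\theta\le0$ the tail event has proposal probability at most $p$, and Cauchy–Schwarz gives $R(p,\theta)\ge1/p$. Since $m(\theta)<\infty$, the function $w$ is integrable near zero. Jensen's inequality, applied to both factors of (5), gives

$$\ln R(p,\theta)\ge H(U)+H(V_L)+\theta\{Ew(pU)-Ew(pV_L)\}.$$

Hence $Ew(pV_L)>Ew(pU)$. In particular, $w$ is not constant near zero.

Let $\mu$ be the Stieltjes measure of $w$. Integrability of $w$ gives $\int_{(0,Lp_0)}v\,\mu(dv)<\infty$. With $\chi(x)=P(U\le x)-P(V_L\le x)$, our inequality reads

$$\int\chi(v/p)\,\mu(dv)>0\qquad(p\le p_0). \tag{9}$$

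The function $\chi$ is convex on $[0,1]$, is $O(x)$ at zero, is non-negative on $[1,\infty)$, and vanishes on $[L,\infty)$. So it is first non-positive and then non-negative. Put

$$K(y)=-\int_0^y\chi(x)x^{\eta-1}dx.$$

Then $K$ first rises and then falls, and for $y\ge L$ it equals $\delta=(EU^\eta-EV_L^\eta)/\eta>0$. Thus $0\le K(y)\le Cy^{1+\eta}$.

Integrate (9) against $p^{-\eta-1}dp$ between $p'$ and $p$, where $p'<p\le p_0$. By Fubini's theorem,

$$\int_{(0,Lp)}v^{-\eta}K(v/p')\,\mu(dv)\le\int_{(0,Lp)}v^{-\eta}K(v/p)\,\mu(dv).$$

Letting $p'\to0$ and using Fatou's lemma,

$$\delta\int_{(0,Lp)}v^{-\eta}\mu(dv)\le Cp^{-1-\eta}\int_{(0,Lp)}v\,\mu(dv)<\infty.$$

So $\mu$ is finite near zero, which means $T^*<\infty$. The same inequality gives

$$u^{-\eta}\mu(0,u)\le Cv^{-\eta}\mu(0,v)\qquad(u\le v\le Lp_0).$$

Since $\mu(0,u)=\tau(u-)$, (3) holds with exponent $\eta$. Hence $\beta(T)\ge\eta>\zeta$. ∎

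**Proof of Lemma 1.** The logarithmic moment generating function of $\nu$, restricted to $\theta\ge0$, is convex and lower semicontinuous. By Fenchel duality its value at $\vartheta(y)$ is $y\vartheta(y)-I(y)$. Hence, for every $y$,

$$\int e^{-D(z,y)}Q(dz)=1,\qquad\text{where }D(z,y)=I(z)-I(y)-\vartheta(y)(z-y).$$

Integrate over $y\in W$ with respect to $Q$, and restrict $z$ to $W$. Average the result with its copy in which $y$ and $z$ are exchanged. The arithmetic–geometric mean inequality gives

$$\iint_{W\times W}e^{-(z-y)(\vartheta(z)-\vartheta(y))/2}\,Q(dy)Q(dz)\le Q(W)<\infty.$$

Let $L=\sqrt{\ell\omega}$. If $L>0$, put $c=\sqrt{\omega/\ell}$ and

$$\xi(y)=\tfrac12\{c(y-\inf W)+c^{-1}(\vartheta(y)-\inf\nolimits_W\vartheta)\}.$$

If $L=0$, put $\xi=0$. In both cases $\xi$ maps $W$ into $[0,L]$, and

$$(z-y)(\vartheta(z)-\vartheta(y))\le(\xi(z)-\xi(y))^2.$$

Write $\langle\mu,\mu'\rangle=\iint e^{-(x-x')^2/2}\mu(dx)\mu'(dx')$, a positive semidefinite form. The image $\mu$ of $Q|_W$ under $\xi$ then satisfies $\langle\mu,\mu\rangle\le Q(W)$.

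Let $\mu_0$ have density $(2\pi)^{-1/2}$ on $[0,L]$, together with an atom of mass $1/2$ at each endpoint. For $x\in[0,L]$,

$$\int e^{-(x-x')^2/2}\mu_0(dx')=1+\phi(x)+\phi(L-x),$$

where $\phi(x)=\tfrac12e^{-x^2/2}-(1-\Phi(x))$ and $\Phi$ is the standard normal distribution function. We have $\phi(0)=0$ and $0\le\phi(x)\le\frac12e^{-x^2/2}$ for $x\ge0$, so $\int\phi\,d\mu_0\le1/2$. It follows that $\langle\mu,\mu_0\rangle\ge Q(W)$ and $\langle\mu_0,\mu_0\rangle\le2+L/\sqrt{2\pi}$. Finally,

$$2Q(W)\le2\langle\mu,\mu_0\rangle\le\langle\mu,\mu\rangle+\langle\mu_0,\mu_0\rangle\le Q(W)+2+L/\sqrt{2\pi}.\qquad∎$$

**Proof of Lemma 2.** Fix a large $s_0$ and put $q=\sup_\theta h_\theta$. For $\theta\le0$ and $r\ge s_0$, monotonicity of $\sigma$ gives $m(\theta)\ge e^{\theta\sigma(r)}\int_0^{s_0}h_0$. Therefore

$$q(r)\le h_0(r)e^{I(\sigma(r))}+Ch_0(r)\qquad(r\ge s_0). \tag{10}$$

By (2), $\int_u^\infty e^{-2(r-u)}q(r)^{-1}dr\le\psi(u)$ for $u\ge s_0$. Multiply by $\psi(u)^{-2}$ and integrate over $u\in[s_0,s]$. Since $\psi$ is non-decreasing,

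$$\int_{s_0}^s\frac{\rho(r)\,dr}{2\psi(r)^2q(r)}\le\Psi,\qquad\text{where }\rho(r)=1-e^{-2(r-s_0)},\quad\Psi=\int_{s_0}^s\frac{dr}{\psi(r)}. \tag{11}$$

Let $Z=\{r\in[s_0,s]:I(\sigma(r))>\gamma s\}$. Chernoff's inequality gives $\int_Zh_0\le e^{-\gamma s}$. If $\gamma=1$, the Lebesgue measure of $Z$ satisfies $|Z|\le e^s\int_Zh_0\le1$. If $\gamma=2$, then

$$|Z|^2\le\int_Zh_0\int_Z\frac1{h_0}\le e^{-2s}\cdot Ce^{2s}=C.$$

Now integrate the pointwise inequality

$$q+\frac{\rho}{4\psi^2q}\ge\frac{\sqrt\rho}{\psi}\ge\frac\rho\psi$$

over $G=[s_0,s]\setminus Z$. Since $|Z|$ and $\int_{s_0}^\infty(1-\rho)$ are bounded, (11) gives

$$\int_Gq\ge(\Psi-C)-\Psi/2.$$

By (10), $\int_Gq\le Q\{I\le\gamma s\}+C$, which proves the lemma. ∎

**Proof of Proposition 3.** Write $b(s)=\pi/(2\gamma\psi(s)^2)$ and $B(s)=\int_1^sb$. Condition (4) says that $\int_1^\infty e^{-B}=\infty$.

*Necessity.* If $\gamma=2$, take as the carrier a member of the family that has finite variance for some threshold. This does not change the family, and by (2) the hypothesis of Lemma 2 holds.

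In both cases Lemma 2 shows that $Q$ has infinite mass, so $I$ is not identically zero. Define $y_j$ by $I(y_j)=\gamma j^3$ for $j\ge1$. Since $I$ is finite, $y_j\to\infty$. Put

$$\vartheta_j=\vartheta(y_j)>0,\qquad\delta_j=\ln(\vartheta_{j+1}/\vartheta_j),\qquad\Delta_j=\gamma\{(j+1)^3-j^3\},\qquad Q_j=Q(y_j,y_{j+1}].$$

Split $(y_j,y_{j+1}]$ into at most $1+\delta_j$ intervals according to the integer part of $\ln(\vartheta/\vartheta_j)$. On each piece $\vartheta$ lies in some range $[\vartheta_*,e^d\vartheta_*]$, with $d=\min(\delta_j,1)$. The length of that piece is at most $\Delta_j/\vartheta_*$, so $\ell\omega\le\Delta_j(e^d-1)$.

We also have $(1+\delta_j)\sqrt{e^d-1}\le\sqrt{\delta_j}+2\delta_j$. Applying Lemma 1 to each piece therefore gives

$$\sqrt{2\pi}\,Q_j\le\sqrt{\Delta_j\delta_j}+C\sqrt{\Delta_j}\,\delta_j+C. \tag{12}$$

Let

$$b_j=\int_{j^3}^{(j+1)^3}\frac{dr}{2\psi(r)},\qquad\lambda_j=\frac{\sqrt{2\pi}\,b_j}{\Delta_j},\qquad\varepsilon_j=\lambda_j^2\Delta_j=\sqrt{2\pi}\,\lambda_jb_j.$$

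The sequence $\lambda_j$ is non-increasing, with $\lambda_j=O(j^{-3/2})$ and $\varepsilon_j=O(1/j)$. Multiply (12) by $2\lambda_j$. For large $j$ use

$$2\sqrt{\varepsilon_j\delta_j}\le(1-2C\sqrt{\varepsilon_j})\,\delta_j+\frac{\varepsilon_j}{1-2C\sqrt{\varepsilon_j}}$$

to obtain

$$2\sqrt{2\pi}\,\lambda_jQ_j\le\delta_j+\varepsilon_j+O(j^{-3/2}). \tag{13}$$

Lemma 2 gives $\sum_{j<n}Q_j\ge\sum_{j<n}b_j-C$ for all $n$. Since $\lambda_j$ is non-increasing, summation by parts yields

$$\sqrt{2\pi}\sum_{j<n}\lambda_jQ_j\ge\sum_{j<n}\varepsilon_j-C.$$

Together with (13), this shows that $\ln\vartheta_n\ge\sum_{j<n}\varepsilon_j-C$. Monotonicity of $\psi$ also gives

$$\varepsilon_j\ge\{(j+1)^3-j^3\}\,b((j+1)^3)\ge\int_{(j+1)^3}^{(j+2)^3}b-O(j^{-2}).$$

Hence $\ln\vartheta_n\ge B((n+1)^3)-C$, and

$$y_{n+1}-y_n\le\frac{\Delta_n}{\vartheta_n}\le C\int_{n^3}^{(n+1)^3}e^{-B(s)}ds.$$

Since $y_n\to\infty$, (4) follows.

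*Sufficiency.* Assume (4). Set $a(r)=(1+r^{-1/4})\,b(r-r^{3/4})$ for $r\ge16$, and $a(r)=0$ otherwise. Define

$$A(r)=\int_0^ra,\qquad\sigma(r)=\int_0^re^{-A},\qquad h_0(r)\propto\rho(r)e^{-\gamma r},$$

where now $\rho(r)=(1+r)^{2\gamma-2}$. The statistic is $T=\sigma(-\ln\bar F)$, and for $\gamma=1$ the carrier is $f$.

The substitution $u=r-r^{3/4}$, together with $b(u)=O(1/u)$, gives $A\le B+O(1)$. So $\sigma$ is unbounded. Also $a(r)\asymp1/r$ for large $r$, so $\sigma(r)=o(r)$ and $m(\theta)$ is finite for every $\theta$.

For large $s$ take $\theta=\gamma e^{A(s)}$, and let $v(r)=\theta\{\sigma(r)-\sigma(s)\}-\gamma(r-s)$. This function is concave, with $v(s)=v'(s)=0$. By (2),

$$R(e^{-s},\theta)=\int_0^\infty\frac{\rho(r)}{\rho(s)}e^{v(r)}dr\ \int_s^\infty\frac{\rho(s)}{\rho(r)}e^{-2(r-s)-v(r)}dr. \tag{14}$$

On the window $|r-s|\le s^{2/3}$ we have $A(r)-A(s)=O(s^{-1/3})$ and $r-r^{3/4}\le s$. Hence, almost everywhere on the window,

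$$-v''(r)=\gamma a(r)e^{A(s)-A(r)}\ge\kappa:=\frac{\pi}{2\psi(s)^2}\big(1+\tfrac12s^{-1/4}\big).$$

So $v(r)\le-\kappa(r-s)^2/2$ on the window, where also $\rho(r)/\rho(s)=1+O(s^{-1/3})$. Outside the window, concavity gives $v(r)\le-\kappa s^{2/3}|r-s|/2$. Since $\kappa\asymp1/s$, that region contributes $o(1)$. The first integral in (14) is therefore at most

$$\sqrt{2\pi/\kappa}\,\{1+O(s^{-1/3})\}=2\psi(s)\{1-\tfrac14s^{-1/4}+O(s^{-1/3})\}.$$

In the second integral, the function $2(r-s)+v(r)$ has derivative $2-\gamma+\gamma e^{A(s)-A(r)}$. This is at least $2-O(s^{-1/3})$ on the window, so the window contributes at most $\frac12+O(s^{-1/3})$. Beyond the window the function is at least $s^{2/3}+(2-\gamma)(r-s-s^{2/3})$. The remaining contribution is thus at most $(1+s)e^{-s^{2/3}}$ for either value of $\gamma$.

Multiplying the two bounds, we obtain for large $s$

$$R(e^{-s})\le\psi(s)\{1-\tfrac14s^{-1/4}+O(s^{-1/3})\}\le\psi(s).\qquad∎$$

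**Proof of Corollaries 1–3.** Corollary 1 is immediate from Proposition 2. For $\psi(s)=c\sqrt s$, (4) holds exactly when $c^2\ge\pi/(2\gamma)$, which gives Corollary 2.

For Corollary 3, let $Y^*$ be the non-increasing rearrangement of $Y$ on $(0,1)$. For $\theta\ge0$,

$$Ee^{\theta Y}=\int_0^1e^{\theta Y^*},\qquad E[e^{-\theta Y};A_p]\ge\int_0^pe^{-\theta Y^*}.$$

The relative second moment $p^{-2}Ee^{\theta Y}E[e^{-\theta Y};A_p]$ is therefore at least (5) with $w=-Y^*$. The corresponding statistic is non-decreasing and unbounded, so Corollary 2 applies. ∎
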